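# Limits of data-driven stability guarantees for switching linear systems constrained by an unknown automaton

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the constrained joint spectral radius can be certified from $T$ noise-free transitions. The automaton has positive entropy $h$ and an unknown number of nodes. Its entropy and its least word probability are known up to a fixed tolerance. Under uniform sampling, we show that for every system no valid certificate can beat, beyond a polynomially small term, the approximation of the constraint with memory $(1+o(1))\log_2T/h$. For distinct invertible modes, memory $(1-o(1))\log_2T/h$ is attainable. An analogous result holds for random-walk sampling. For such modes, each automaton falls into one of three types, in which the optimal error on the hardest systems is zero, of order $1/\log T$, or of order $\log\log T/\log T$. On an explicit two-node system, the bound of Banse, Wang and Jungers is asymptotically optimal, leading constant included.

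## 1. Introduction

This paper asks how much any method can learn about the stability of a *constrained switching linear system* from a given amount of data.

**Constrained switching.** Such a system $S(\mathbf G,\mathbf\Sigma)$ consists of matrices $\mathbf\Sigma=(A_1,\dots,A_m)$ in $\mathbb R^{n\times n}$, called *modes*, and an automaton $\mathbf G$. It evolves as
$$x_{t+1}=A_{\sigma(t)}x_t,$$
where $\sigma(0),\sigma(1),\dots$ label a path of $\mathbf G$. It is stable exactly when its *constrained joint spectral radius* (CJSR) $\rho$ is smaller than one (Dai, 2012; Philippe et al., 2016).

**Data-driven guarantees.** Building on Kenanian et al. (2019) and Berger et al. (2021), Banse et al. (2022a) bound $\rho$ from trajectories of length $l$. They lift the system to arbitrary switching among the admissible products of length $l$. Under uniform sampling, their bound needs a number of samples of order $2^{lh}$, where $h$ is the entropy of $\mathbf G$. They propose removing the lifting in order to reduce conservatism.

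Later work treats observed nodes and noise (Banse et al., 2022b, 2023), and compares direct certification with identification (Vuille et al., 2026). These works analyze particular methods. We know of no published lower bound for this problem that applies to all methods.

**Contribution.** Let $\rho_k$ be the growth rate obtained by allowing every switching sequence whose windows of length $k$ are admissible. Assume that $h>0$, and that only the entropy and the least word probability of $\mathbf G$ are known, up to a fixed tolerance. We prove that, under uniform sampling, $T$ transitions essentially cannot certify a value below $\rho_k$ with $k\approx\log_2T/h$. This holds for each individual system, even if the matrices and the sampled labels are revealed. For distinct invertible modes, it is matched using states alone.

For such modes, we then determine the optimal error on the hardest systems, automaton by automaton. The answer depends on the *folding* of $\mathbf G$, defined in Section 2.1.

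| Type | Condition | Optimal error |
|---|---|---|
| I | the constraint has finite memory | $0$ |
| II | it does not, but the folding accepts a finite-memory approximation | $\Theta(1/\log T)$ |
| III | otherwise | $\Theta(\log\log T/\log T)$ |

In type I, the conservatism of the lifting can thus be removed entirely. On a two-node system of type III, it cannot be reduced to first order. An instance of that system with $\rho=0.99$ needs more than $10^{16}$ transitions to be reliably certified stable.

**Related ideas.** Finite-memory approximations are classical (Lind and Marcus, 1995; Moor and Raisch, 1999). Chazottes et al. (2004) study their convergence for Gibbs measures on sofic shifts. Hiding an alternative behind a rare event goes back to Bahadur and Savage (1956) and to Le Cam's two-point method, which Liu et al. (2026) apply to reachability. We also use an inequality of Breuillard (2021), the foldings of Stallings (1983), and the completion of partial permutations of Hall (1949).

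**Outline.** Section 2 defines the sampling model and valid certificates. Section 3 proves the lower bound and its converse, states the classification, and treats the example. The classification is proved in Appendix A.

## 2. Problem setting

### 2.1 Preliminaries

**Words and entropy.** An automaton $\mathbf G(V,E)$ is a finite, strongly connected directed graph whose edges $(u,v,\sigma)$ carry labels in $\{1,\dots,m\}$. A word is *admissible* if it labels a path. We write $\mathcal L(\mathbf G)$ for the set of admissible words, the empty word included, and $\mathcal L_l(\mathbf G)$ for those of length $l$. A *factor* is a block of consecutive letters.

The entropy is $h=h(\mathbf G)=\lim_l l^{-1}\log_2|\mathcal L_l(\mathbf G)|$. **We assume $h>0$ throughout**, and set $\lambda=2^h$. There is a constant $C\ge1$ such that
$$\lambda^l\le|\mathcal L_l(\mathbf G)|\le C\lambda^l\qquad(l\ge0).\tag{1}$$
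The first inequality follows from submultiplicativity. The second follows from the Perron–Frobenius theorem, applied to a strongly connected deterministic presentation (Lind and Marcus, 1995, Chapters 3–4).

**Joint spectral radius.** For $y=y_1\cdots y_l$, put $A_y=A_{y_l}\cdots A_{y_1}$. Let $\mathbf\Pi_l=\{A_y:y\in\mathcal L_l(\mathbf G)\}$. The CJSR is
$$\rho=\rho(\mathbf G,\mathbf\Sigma)=\lim_{l\to\infty}\max_{A\in\mathbf\Pi_l}\|A\|^{1/l}.$$
The joint spectral radius (JSR) $\rho(\mathcal A)$ of a set $\mathcal A$ is the same limit over all products. We write $\Lambda(A)$ for the spectral radius of $A$.

The CJSR equals the JSR of the *Kronecker lift* $\{e_ve_u^\top\otimes A_\sigma:(u,v,\sigma)\in E\}$, whose nonzero products follow paths (cf. Kozyakin, 2014). We use the following explicit form of an inequality of Bochi (2003).

**Proposition 1** (Breuillard, 2021, Theorem 5). *For every bounded set $\mathcal A\subset\mathbb C^{D\times D}$,*
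$$\max_{1\le j\le2D^3}\ \sup_{B_1,\dots,B_j\in\mathcal A}\Lambda(B_j\cdots B_1)^{1/j}\ \ge\ \frac{\rho(\mathcal A)}{2^8D^5}.$$

**Finite memory.** For $k\ge2$, let $\mathbf G_k$ be the automaton with node set $\mathcal L_{k-1}(\mathbf G)$ and one edge for each $y\in\mathcal L_k(\mathbf G)$. This edge goes from the first $k-1$ letters of $y$ to its last $k-1$ letters, and carries the last letter. Thus $\mathbf G_k$ accepts the words whose factors of length at most $k$ are all admissible.

Put $\rho_k=\rho(\mathbf G_k,\mathbf\Sigma)$. Cutting words into blocks of length $k$ gives
$$\rho\le\rho_k\le\rho(\mathbf\Pi_k)^{1/k}.\tag{2}$$
The right-hand side is the lifting of Banse et al. (2022a).

A nonempty word $w$ is *$k$-repeatable* if all factors of length at most $k$ of $w^\infty=www\cdots$ are admissible. In that case $\rho_k\ge\Lambda(A_w)^{1/|w|}$.

**Folding.** A labelled graph is *reversible* if no two edges with the same label share their origin or share their end. Repeatedly identifying such pairs of edges, together with their endpoints, turns $\mathbf G$ into a reversible automaton $\widehat{\mathbf G}$, its *folding* (Stallings, 1983). Clearly $\mathcal L(\mathbf G)\subseteq\mathcal L(\widehat{\mathbf G})$. We say that $\mathbf G$ has

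- *type I* if $\mathcal L(\mathbf G_k)=\mathcal L(\mathbf G)$ for some $k$;
- *type II* if it is not of type I, but $\mathcal L(\mathbf G_k)\subseteq\mathcal L(\widehat{\mathbf G})$ for some $k$;
- *type III* otherwise.

### 2.2 Problem formulation

**Sampling.** We observe $N$ independent noise-free trajectories $(x_0,\dots,x_l)$, within a budget $Nl\le T$. Each $x_0$ is uniform on the unit sphere. The switching word is drawn independently of $x_0$ from a law $\mu_l$, given by one of two schemes.

- *Uniform sampling:* $\mu_l$ is uniform on $\mathcal L_l(\mathbf G)$.
- *Random-walk sampling:* the word labels a walk that starts at a uniform node and picks outgoing edges uniformly.

These follow Banse et al. (2022a), who define uniformity on $\mathbf\Pi_l$. The two notions agree when distinct words of equal length give distinct products, as in Corollaries 8 and 9 below.

Let $p_l=p_l(\mathbf G)$ be the least probability of a word in $\mathcal L_l(\mathbf G)$, and let
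$$H=-\lim_{l\to\infty}l^{-1}\log_2p_l.$$
By (1), $p_l\le\lambda^{-l}$. Hence $H\ge h$, with equality under uniform sampling.

The limit also exists for the random walk. Any two admissible words of lengths $l,l'$ occur disjointly in one of length $l+l'+|V|$. The Markov property then gives $p_{l+l'+|V|}\le|V|^2p_lp_{l'}$, and Fekete's lemma applies. Moreover $H\le\log_2|E|$.

**Certificates.** Fix a scheme, a confidence $\beta\in(0,1)$ and a tolerance $\delta\in(0,1)$. An automaton $\mathbf G'$ on the same labels, with any number of nodes, is a *competitor* of $\mathbf G$ at length $l$ if
$$|h(\mathbf G')-h(\mathbf G)|\le\delta,\qquad|p_l(\mathbf G')/p_l(\mathbf G)-1|\le\delta.$$

A *certificate* is a possibly randomized function $U$ of the data, with values in $[0,\infty]$. It is *valid* for $S(\mathbf G,\mathbf\Sigma)$ if, for every competitor $\mathbf G'$, data drawn from $S(\mathbf G',\mathbf\Sigma)$ satisfy
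$$\mathbb P\big(\rho(\mathbf G',\mathbf\Sigma)\le U\big)\ge\beta.$$
Its *error* is $\ln(U/\rho)$.

Validity is a weak requirement, since the matrices are not varied. The following bound meets it when $p\le(1-\delta)p_l$ and the spectral hypothesis holds for all products of length $l$.

**Proposition 2** (main theorem of Banse et al., 2022a). *Suppose that each matrix in $\mathbf\Pi_l$ has two eigenvalues of different moduli and is sampled with probability at least $p$. For $N\ge n(n+1)/2$, with probability at least $\beta$,*
$$\rho\le U_{\rm lift}:=\gamma^*\big/\psi\big(\varepsilon(\beta,N)\,\kappa/p\big)^{1/l}.$$

Here $\gamma^*$ is the value of their sampled quadratic Lyapunov program. The identity matrix is feasible in it, so $\gamma^*\le\max_{A\in\mathbf\Pi_l}\|A\|^{1/l}$. The conditioning factor $\kappa$ is bounded by a constant of the program, and $\psi(x)\to1$ as $x\to0$. Finally, $\varepsilon(\beta,N)=O(1/N)$ is the violation level from Berger et al. (2021, Corollary 12). We read the printed formula for $\varepsilon$ with the incomplete beta function inverted, as in Banse et al. (2023, equation (17)).

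Our problem is to find how small a valid certificate can be.

## 3. Main results

The lower bound takes three steps. Proposition 3 finds a short repeatable word that nearly attains $\rho_k$. Proposition 4 inserts it into the automaton while creating few new words. Proposition 5 shows that the insertion is hard to detect. We then state the main theorem and derive its consequences.

The automaton $\mathbf G_k$ has exponentially many nodes, so applying Proposition 1 to its lift would give a word too long to hide. We first replace it by a graph of polynomial size.

**Proposition 3.** *Let $t\ge k\ge2$ and $D=n(k+1)^{|V|}$. If $\rho_k>0$, there is a $k$-repeatable word $w$ with $t\le|w|\le2D^3t$ and*
$$\Lambda(A_w)^{1/|w|}\ge(2^8D^5)^{-1/t}\rho_k.$$

*Proof.* For a word $y$ and a node $v$, let $d_y(v)$ be the length, capped at $k$, of the longest suffix of $y$ that labels a path ending at $v$. Then
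$$d_{y\sigma}(v)=\min\big\{k,\ \max\{d_y(u)+1:(u,v,\sigma)\in E\}\big\},$$
where an empty maximum is $0$. For $|y|\ge k$, the vector $d_y$ depends only on the last $k$ letters of $y$. These letters form an admissible word exactly when $\max_vd_y(v)=k$.

Take as nodes the vectors $d_x$ with $x\in\mathcal L_k(\mathbf G)$. Draw an edge labelled $\sigma$ from $d_x$ to $d_{x\sigma}$ whenever $\max_vd_{x\sigma}(v)=k$. A word $y$ can be read from $d_x$ exactly when all factors of length $k$ of $xy$ are admissible. Admissible words extend to the left, so this graph accepts $\mathcal L(\mathbf G_k)$. It has at most $(k+1)^{|V|}$ nodes.

Its Kronecker lift has dimension at most $D$ and JSR $\rho_k$. Apply Proposition 1 to the products of length $t$ of the lift. We obtain a product $e_ve_u^\top\otimes A_w$ of length $jt$, with $1\le j\le2D^3$, whose spectral radius is at least $(\rho_k^t/(2^8D^5))^j>0$. This forces $u=v$, so $w$ is $k$-repeatable. ∎

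**Proposition 4.** *Let $w$ be $k$-repeatable with $|w|\ge k$, and put $\theta=C|w|\lambda^{-k}/(\lambda-1)$. There is an automaton $\mathbf G'$ containing $\mathbf G$ in which $w$ labels a closed path, and for which $\nu_l:=|\mathcal L_l(\mathbf G')\setminus\mathcal L_l(\mathbf G)|$ satisfies*
$$\nu_l=0\quad(l\le k),\qquad\nu_l\le C\lambda^l(e^{l\theta}-1)\quad(l>k).\tag{3}$$
*In particular, $h\le h(\mathbf G')\le h+2\theta$.*

*Proof.* Let $u$ be the prefix of $w$ of length $k$. It labels a path $\pi$ of $\mathbf G$, say from $s$ to $s'$. Add a new cycle labelled $w$, based at a node $o$, and let $o'$ be its node reached after $u$. Add an *entry* path from $s$ to $o'$ and an *exit* path from $o$ to $s'$. Both are labelled $u$ and have new interior nodes. The resulting graph $\mathbf G'$ is strongly connected.

In a path of $\mathbf G'$, call *excursion* a maximal subpath of new edges with no old node in its interior. Its label is a factor of $w^\infty$, because the entry and the exit both copy the arc from $o$ to $o'$.

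Consider an excursion of length at most $k$. If it is the whole path, its label is admissible. Otherwise it is an initial part of the entry that ends the path, or a final part of the exit that begins the path. It can then be replaced by the corresponding part of $\pi$ without changing the label.

Every new word therefore has the form $y_0f_1y_1\cdots f_jy_j$ with $j\ge1$. Here the $y_i$ are admissible, and the $f_i$ are factors of $w^\infty$ longer than $k$. This gives $\nu_l=0$ for $l\le k$.

There are at most $l^j/j!$ choices for the starting positions of the $f_i$. Given its length, each $f_i$ has at most $|w|$ possible values. Counting the $y_i$ by (1) gives
$$\nu_l\le\sum_{j\ge1}\frac{l^j}{j!}\,C^{j+1}\lambda^l\Big(|w|\sum_{i>k}\lambda^{-i}\Big)^j=C\lambda^l(e^{l\theta}-1).$$
Hence $|\mathcal L_l(\mathbf G')|\le C\lambda^le^{l\theta}$, which bounds the entropy. ∎

**Proposition 5.** *In the setting of Proposition 4, put $\tau=p_l\nu_l$. If $\tau<\delta$ and $2\theta\le\delta$, then on data from $S(\mathbf G,\mathbf\Sigma)$ every valid certificate satisfies*
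$$\mathbb P\big(U\ge\Lambda(A_w)^{1/|w|}\big)\ge\beta-N\tau.$$
*This holds even if $U$ is given $\mathbf\Sigma$ and the sampled words.*

*Proof.* Define a law $\mu'$ on $\mathcal L_l(\mathbf G')$. Each old word $y$ has mass $\mu_l(y)/(1+\tau)$, and each new word has mass $p_l/(1+\tau)$. The least mass is $p_l/(1+\tau)$, and the total variation distance to $\mu_l$ is at most $\tau$.

Under uniform sampling, $\mu'$ is the sampling law of $\mathbf G'$, so $\mathbf G'$ is a competitor. Its CJSR is at least $\Lambda(A_w)^{1/|w|}$. The event in the statement thus has probability at least $\beta$ under $\mathbf G'$. The two laws of the data are at distance at most $N\tau$, which proves the claim.

For random-walk sampling, we approximate $\mu'$ by changing the presentation of $\mathbf G'$. For each $y\in\mathcal L_l(\mathbf G')$, choose a closed path that reads $y$ right after its first edge. Attach a copy of this path, with new interior nodes, at its base node. Replace the first interior node, with its two edges, by $\lceil M\mu'(y)\rceil$ duplicates.

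The result is strongly connected. It contains $\mathbf G'$ and maps onto it preserving labels, so it has the same language, entropy and CJSR. A walk starting at a duplicate associated with $y$ must read $y$. The number of other nodes does not depend on $M$, so the sampling law tends to $\mu'$ as $M\to\infty$. These automata are therefore competitors for large $M$. Apply the previous argument and let $M\to\infty$. ∎

**Theorem 6.** *Consider a system $S(\mathbf G,\mathbf\Sigma)$ with $h>0$ and either sampling scheme. Fix $\xi\in(0,1)$, and put*
$$k_\pm=\Big\lceil(1\pm\xi)\frac{\log_2T}{H}\Big\rceil,\qquad\alpha=\frac{\xi h}{5H}.$$

*(i) For all large $T$ and all $N,l$ with $Nl\le T$, every valid certificate satisfies*
$$\mathbb P\big(U\ge(1-T^{-\alpha})\,\rho_{k_+}\big)\ge\beta-T^{-\alpha},$$
*even if it is given $\mathbf\Sigma$ and the sampled words.*

*(ii) For $l=k_-$ and $N=\lfloor T/l\rfloor$, there is a certificate $U^\star$ that uses only the states and is valid for all large $T$. If the modes are invertible and pairwise distinct, then $\mathbb P(U^\star=\rho_{k_-})\to1$.*

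*Proof.* (i) Write $k=k_+$. We may assume $\rho_k>0$. Put $b=\xi h/(4H)$ and apply Proposition 3 with $t=\lceil T^b\rceil$. Since $D$ is polynomial in $\log T$ and $\alpha<b$, for large $T$ we get
$$|w|\le T^{b+o(1)},\qquad\Lambda(A_w)^{1/|w|}\ge(1-T^{-\alpha})\rho_k.$$
Also $\theta\le T^{b-(1+\xi)h/H+o(1)}$, so $k\theta\to0$.

By Proposition 5, it suffices to prove $N\tau\le T^{-\xi/4+o(1)}$ uniformly in $N$ and $l$. If $l\le k$, then $\tau=0$. If $l>k$, then (3) and $e^x-1\le xe^x$ give
$$N\tau\le CT\theta\,p_l\,(\lambda e^\theta)^l.$$

Suppose first that $H=h$. Then $T\theta\le T^{-3\xi/4+o(1)}$. Since $p_l\lambda^l\le1$, we get $N\tau\le CT\theta e^{T\theta}$, which is small enough.

Suppose now that $H>h$. Choose $H'\in(h,H)$ with $(1+\xi)H'/H\ge1+\xi/2$. For large $T$, we have $p_l\le2^{-lH'}$ for all $l>k$, and $\lambda e^\theta2^{-H'}<1$. Hence
$$N\tau\le CT\theta\,(\lambda e^\theta2^{-H'})^k=O\big(T|w|2^{-kH'}\big)\le T^{-\xi/4+o(1)}.$$

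(ii) We use exact fitting, a standard idea in noise-free identification (see, e.g., Bako, 2011). Say that a tuple of matrices $(M_1,\dots,M_l)$ *fits* a trajectory if $x_j=M_jx_0$ for all $j$. A trajectory with word $y$ is fitted by
$$M(y)=(A_{y_1},A_{y_1y_2},\dots,A_y).$$
Let $\mathcal M$ be the set of tuples that fit at least $n+1$ trajectories.

Among any $n+1$ trajectories, the first $n$ almost surely have linearly independent initial states, and so determine one tuple. This tuple is independent of the last trajectory, whose word we call $y$. Unless it equals $M(y)$, it fits that trajectory only if the initial state lies in a proper subspace. Hence, almost surely, $\mathcal M\subseteq\{M(y):y\in\mathcal L_l(\mathbf G)\}$.

Equality holds once each word has been drawn $n+1$ times. Splitting the sample into $n+1$ groups shows that this fails with probability at most
$$(n+1)\,p_l^{-1}\exp\big(-p_l\lfloor N/(n+1)\rfloor\big).$$
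Since $p_l=T^{-(1-\xi)+o(1)}$, this tends to zero. The same is true uniformly over competitors.

Consider the infinite matrix sequences $(B_i)$ such that
$$(B_{i+1},\ B_{i+2}B_{i+1},\ \dots,\ B_{i+l}\cdots B_{i+1})\in\mathcal M\quad\text{for all }i\ge0.$$
Define $U^\star=\limsup_t\sup\|B_t\cdots B_1\|^{1/t}$, the supremum being over these sequences. If there are none, set $U^\star=\infty$.

When the equality above holds, every admissible sequence qualifies, so $U^\star$ is at least the CJSR. This proves validity. For distinct invertible modes, a tuple determines its word. The qualifying sequences are then exactly those of $\mathbf G_l$, and $U^\star=\rho_l$. ∎

Theorem 6 reduces the statistical question to the convergence of $\rho_k$ to $\rho$. The next theorem, proved in Appendix A, gives its worst-case rate for each automaton.

**Theorem 7.** *Let $h(\mathbf G)>0$. For every $\mathbf\Sigma$ with invertible modes, as $k\to\infty$,*
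$$\ln\frac{\rho_k}{\rho}=\begin{cases}0\ \text{ eventually}&\text{in type I},\\ O(1/k)&\text{in type II},\\ O(\log k/k)&\text{in type III}.\end{cases}$$
*For every such $\mathbf G$ of type II or III, some $\mathbf\Sigma$ with invertible modes satisfies the matching lower bound for all large $k$. The constants depend on the system, and the dimension of this example depends on $\mathbf G$.*

For example, take nodes $u,v$, an edge $\mathtt a$ from $u$ to $v$, an edge $\mathtt b$ back, and a loop $\mathtt c$ at $u$. Add one more loop at each node, and label these two loops, at $u$ and $v$ respectively, as follows.

- With $(\mathtt b,\mathtt d)$, the last letter determines the node. The type is I.
- With $(\mathtt b,\mathtt c)$, the words $\mathtt{ac}^j\mathtt a$ are minimal non-admissible words, and the folding has a single node. The type is II.
- With $(\mathtt d,\mathtt c)$, the same words are minimal non-admissible, and $\widehat{\mathbf G}=\mathbf G$. The type is III.

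These automata have the same graph and the same entropy. Neither the entropy nor the adjacency spectrum determines the rate.

In what follows we use the matrices
$$Z_\sigma=\frac1{2m}\begin{pmatrix}m&\sigma\\0&1\end{pmatrix}.$$
They are invertible and have norm below one. The upper right entry of $(2m)^lZ_y$ is $\sum_iy_im^{l-i}$, so distinct words of length $l$ give distinct products.

**Corollary 8.** *Let $h(\mathbf G)>0$ and consider either sampling scheme. For distinct invertible modes, with probability tending to one, the error of $U^\star$ is $0$ in type I, $O(1/\log T)$ in type II, and $O(\log\log T/\log T)$ in type III.*

*For every such $\mathbf G$ of type II or III, there is a stable system with distinct invertible modes on which every valid certificate has an error of at least that order, with probability at least $\beta-o(1)$.*

*Proof.* The first claim combines Theorems 6(ii) and 7. For the second, take the examples of Appendix A, which have $\rho=1$. Replace each $A_\sigma$ by $\frac12\operatorname{diag}(A_\sigma,Z_\sigma)$. This makes the modes distinct and the system stable, and preserves $\rho_k/\rho$. Apply Theorem 6(i), noting that $T^{-\alpha}=o(1/\log T)$. ∎

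We finally give a system on which the lifting is optimal. Let $\mathbf G$ have two nodes, an edge $\mathtt a$ from the first to the second, an edge $\mathtt b$ back, and a loop $\mathtt c$ at each. Thus $\mathtt a$ and $\mathtt b$ must alternate. Identify $\mathtt a,\mathtt b,\mathtt c$ with $1,2,3$, fix $K>1$ and $r>0$, and put
$$A_\sigma=r\,g_\sigma\operatorname{diag}(1,Z_\sigma),\qquad(g_{\mathtt a},g_{\mathtt b},g_{\mathtt c})=(K,K^{-1},1).\tag{4}$$
For any word $y$, both $\|A_y\|$ and $\Lambda(A_y)$ equal $r^{|y|}K^{\#\mathtt a-\#\mathtt b}$. Hence $\rho=r$ and $\rho(\mathbf\Pi_l)^{1/l}=rK^{1/l}$.

**Corollary 9.** *Consider system (4) under either sampling scheme. For $k\ge2$, put $\eta=8kT2^{-k}$.*

*(i) If $\eta<\delta$, every valid certificate satisfies $\mathbb P(U\ge rK^{1/k})\ge\beta-\eta$. In particular, its error is at least $(1-o(1))\ln K/\log_2T$ with probability at least $\beta-o(1)$.*

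*(ii) For suitable $N,l$ with $Nl\le T$, the certificate $U_{\rm lift}$ is valid and has error at most $(1+o(1))\ln K/\log_2T$.*

*(iii) Suppose that sampling is uniform and $\eta<\delta$. There is a system $S(\mathbf G',\mathbf\Sigma')$ with $3k$ nodes and CJSR $r$ with the following property. Let $U$ know $\mathbf G'$ exactly, observe only the states, and have confidence $\beta$ for every choice of modes. Then $\mathbb P(U\ge rK^{1/k})\ge\beta-2\eta$.*

*Proof.* (i) Here $|\mathcal L_l(\mathbf G)|=2^{l+1}-1$, so we may take $\lambda=C=2$. The word $w=\mathtt{ac}^{k-1}$ is $k$-repeatable, with $\Lambda(A_w)^{1/k}=rK^{1/k}$ and $\theta=2k2^{-k}$. Since $l\theta\le\eta/4<1$, (3) gives
$$N\tau\le2N(e^{l\theta}-1)\le4T\theta=\eta.$$
Apply Proposition 5. For the second claim, take $k=\lceil\log_2T+2\log_2\log_2T\rceil$.

(ii) Every product has eigenvalues of different moduli, and $p_l\ge2^{-l-1}$. Take the largest $l$ with $l^22^l\le T$, and set $N=l2^l$ and $p=(1-\delta)2^{-l-1}$ in Proposition 2. The argument of $\psi$ is then $O(1/l)$, and $\gamma^*\le rK^{1/l}$. The error is at most $(\ln K+o(1))/l$, and $l\sim\log_2T$.

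(iii) Let $\mathbf G'$ be the automaton of Proposition 4 for $w=\mathtt{ac}^{k-1}$. Obtain $\mathbf\Sigma'$ by exchanging $A_{\mathtt a}$ and $A_{\mathtt b}$. In $\mathbf G'$, any two letters $\mathtt b$ are separated by an $\mathtt a$. Hence $\rho(\mathbf G',\mathbf\Sigma')=r$, whereas $\rho(\mathbf G',\mathbf\Sigma)\ge rK^{1/k}$.

By symmetry, $\mathbf\Sigma$ and $\mathbf\Sigma'$ give the same law of states under $\mathbf G$. Passing to $\mathbf G'$ moves each law by at most $\eta$ in total variation. The two laws under $\mathbf G'$ are thus within $2\eta$, and the guarantee for $\mathbf\Sigma$ gives the claim. ∎

Take $K=2$, $r=0.99$, $\beta=0.95$ and $\delta=0.02$. With $k=68$ and $T=10^{16}$, we have $rK^{1/k}>1$ and $\eta<0.019$. With this budget, no valid certificate establishes stability with probability above $0.07$.

Now give the second loop a new label $\mathtt d$, with $g_{\mathtt d}=1$. The entropy is unchanged, and the lifting still gives $rK^{1/l}$. However, $\rho_2=\rho$. The construction of $U^\star$, run with $l=2$, is therefore exact with probability at least $\beta$ after a number of samples independent of $r$ and $K$.

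## 4. Conclusion

We bounded what any certificate can achieve when an automaton of positive entropy is known only through approximate values of its entropy and least word probability. For distinct invertible modes, $T$ transitions give access to a memory of about $\log_2T/H$ letters, and essentially no more. The type of the automaton then determines the worst-case order of the error. The lifting of Banse et al. (2022a) is asymptotically optimal on a two-node system, and far from optimal after one loop is relabelled.

Theorem 6(i) relies on competitors with many nodes. It does not cover a fixed known bound on the number of nodes, or observed nodes. Corollary 9(iii) covers known automata, but their size grows like $\log T$. We have not addressed the cost of computing $U^\star$, nor the analogue of Theorem 7 in a prescribed dimension.

## Appendix A. Proof of Theorem 7

### A.1 Upper bounds

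Type I is immediate. In general, invertibility gives $\rho>0$. Put the Kronecker lift in block triangular form, with diagonal blocks that are irreducible or zero. An irreducible set divided by its JSR has bounded products (Breuillard, 2021, Lemma 4). Expanding products gives the classical bound $\max_{A\in\mathbf\Pi_k}\|A\|=O(k^{n|V|}\rho^k)$. With (2), this settles type III.

For type II, suppose that $\mathcal L(\mathbf G_s)\subseteq\mathcal L(\widehat{\mathbf G})$. We show that the polynomial factor can be confined to off-diagonal blocks.

*Step 1: two groups.* Fix a node $o$ of $\mathbf G$ and a closed path at $o$ whose label $c$ has length at least $s$. The last $s-1$ letters of $c$ form a node $o'$ of $\mathbf G_s$.

Let $\Gamma$ be the Zariski closure in $GL_n(\mathbb C)$ of the products along closed paths of $\mathbf G$ at $o$. Define $\Gamma'$ likewise for $\mathbf G_s$ at $o'$. Both are algebraic groups, since a Zariski closed subsemigroup of $GL_n(\mathbb C)$ is a group. If $x$ labels a closed path at $o$, then $c$ and $xc$ label closed paths at $o'$. Thus $A_x=A_c^{-1}A_{xc}\in\Gamma'$, and $\Gamma\subseteq\Gamma'$.

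For each node $u$ of $\mathbf G$, let $R_u$ be the product along a fixed path from $o$ to $u$. For an edge $(u,v,\sigma)$, let $R$ be the product along a path from $v$ to $o$. Then
$$R_v^{-1}A_\sigma R_u=(RR_v)^{-1}(RA_\sigma R_u)\in\Gamma.\tag{5}$$
Now allow walks to cross edges backwards, at the cost of a factor $A_\sigma^{-1}$. By (5), such a walk from $u$ to $v$ has its product in $R_v\Gamma R_u^{-1}$.

A fold only identifies nodes joined by a walk whose product is $I$. By induction on the folds, the product along any path of $\widehat{\mathbf G}$ is the product along a walk of $\mathbf G$. By hypothesis, $\Gamma'$ therefore lies in the closed set $\bigcup_{u,v}R_v\Gamma R_u^{-1}$. It follows that $\dim\Gamma'=\dim\Gamma$, so $\Gamma$ has finite index in $\Gamma'$.

*Step 2: bounded diagonal blocks.* Choose a basis in which $\Gamma'$ is block triangular, with irreducible diagonal representations $\pi_i$. Each $\pi_i$ is completely reducible on $\Gamma$. Indeed, Clifford's theorem applies to the normal core of $\Gamma$ in $\Gamma'$, and averaging over its finitely many cosets extends complete reducibility to $\Gamma$.

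Let $\pi$ be an irreducible summand of $\pi_i|_\Gamma$. As $x$ ranges over labels of closed paths at $o$, the matrices $\rho^{-|x|}\pi(A_x)$ form an irreducible semigroup. Their traces are bounded, because $\Lambda(A_x)\le\rho^{|x|}$. By Burnside's theorem, the semigroup contains a basis of the full matrix algebra. Pairing with this basis through the trace shows that the semigroup is bounded. Hence there is $c_1$ with
$$\|\pi_i(A_x)\|\le c_1\rho^{|x|}\tag{6}$$
for all $i$ and all such $x$.

*Step 3: cutting words.* For each node $u$ of $\mathbf G_s$, let $R'_u$ be the product along a fixed path from $o'$ to $u$, with $R'_{o'}=I$. To a path of $\mathbf G_s$ from $u$ to $v$ labelled $y$, associate $B=(R'_v)^{-1}A_yR'_u$. These matrices multiply along paths, and they lie in $\Gamma'$ as in (5).

Let $k\ge2s$. After its first $s-1$ letters, a word of $\mathbf G_k$ determines a path of $\mathbf G_s$. Cut this path into pieces of length $k-s$, plus a shorter remainder. For a piece from $u$ to $v$ labelled $y$, the word $uy$ has length $k-1$, so it is admissible.

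Choose words $x',x''$ of length at most $|V|$ such that $x=x'uyx''c$ labels a closed path of $\mathbf G$ at $o$. Then $x$ also labels a closed path of $\mathbf G_s$ at $o'$ that contains the piece. Hence $A_x=B''BB'$, where $B',B''$ lie in a finite subset of $\Gamma'$ independent of $k$. By (6),
$$\|\pi_i(B)\|\le c_2\rho^{k-s},$$
with $c_2$ independent of $k$ and of the piece.

The JSR of a finite block triangular set is the largest JSR of its diagonal blocks (Jungers, 2009). Applying this to the matrices $B$ gives $\rho_k^{k-s}\le c_2\rho^{k-s}$. Thus $\ln(\rho_k/\rho)=O(1/k)$.

### A.2 Lower bound in type II

We use only that $\mathbf G$ is not of type I and that $h>0$.

*Step 1: a word that cannot be repeated.* There are arbitrarily long non-admissible words whose proper factors are all admissible. Take one, $y$, of length greater than $4^{|V|}+1$.

For each cut $y=y'y''$ into nonempty words, record two sets of nodes: the ends of paths labelled $y'$, and the origins of paths labelled $y''$. These sets are nonempty and disjoint. Two cuts give the same pair, which yields $y=u_0v_0w_0$ with $v_0$ nonempty. Repeating $v_0$ changes neither set. So for all $j\ge0$, the words $u_0v_0^j$ and $v_0^jw_0$ are admissible, and $u_0v_0^jw_0$ is not.

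By the pigeonhole principle, some path labelled $u_0v_0^i$ ends at a node $a$ carrying a closed path labelled $v=v_0^{|V|!}$. Likewise, some path labelled $v_0^{i'}w_0$ starts at a node $b$ carrying a closed path labelled $v$.

Since $h>0$, some admissible word $f$ is not a factor of $v^\infty$. Choose a path from $b$ to $a$ that begins with $v_0^{i'}w_0$, reads $f$ twice on disjoint stretches, and ends with $u_0v_0^i$. Its label $z$ satisfies
$$v^jzv^j\in\mathcal L(\mathbf G),\qquad zv^jz\notin\mathcal L(\mathbf G)\qquad(j\ge0).\tag{7}$$
Replacing $v$ by a power, we may assume $|v|>|z|$.

*Step 2: the matrices.* Let $z_-$ and $z_+$ be the longest common prefix and the longest common suffix of $z$ and $v$. Neither contains $f$, so $z=z_-z_0z_+$ with $z_0$ nonempty.

Let $\mathbf F$ consist of a cycle labelled $v$, based at a node $o$, and one extra path labelled $z_0$, the *handle*. The handle leaves the cycle after the prefix $z_-$ and rejoins it before the suffix $z_+$. By maximality of $z_\pm$, the graph $\mathbf F$ is reversible.

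Between two passages through the handle, a path reads $z_+v^jz_-$ for some $j\ge0$. A path that enters the handle four times therefore reads some $zv^jz$. By (7), a path of $\mathbf F$ with an admissible label enters the handle at most three times.

Each label acts on the nodes of $\mathbf F$ as a partial injection. Add edges to extend it to a permutation. Give weight $2$ to the first edge of the handle, weight $1$ to the other edges of $\mathbf F$, and weight $1/8$ to the added edges. Let $A_\sigma$ be the weighted permutation matrix of $\sigma$, which is invertible.

A path with an admissible label and $j$ added edges has weight at most $8^{j+1}8^{-j}=8$. So all admissible products have norm at most $8$. Since $A_ve_o=e_o$, we get $\rho=1$.

On the other hand, $v^kz$ is $k$-repeatable by (7), and $A_{v^kz}e_o=2e_o$. Hence
$$\ln\rho_k\ge\frac{\ln2}{k|v|+|z|}.$$

### A.3 Lower bound in type III

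*Step 1: pumping.* Let $q=|V|^2$, and take $y\in\mathcal L(\mathbf G_{2q})\setminus\mathcal L(\widehat{\mathbf G})$. Every extension of $y$ is also outside $\mathcal L(\widehat{\mathbf G})$. We may therefore assume that $y$ consists of at least two blocks of length $q$.

For each pair of consecutive blocks, choose a path of $\mathbf G$ that reads it. Two successive paths share a block. Among the $q+1$ positions of that block, the pair of nodes they occupy repeats. These two nodes thus carry closed paths with a common nonempty label. Switch from the first path to the second at such a position.

Finally, extend $y$ so that the last path returns to the origin of the first. We obtain $y=z_1\cdots z_d$ and nonempty words $v_1,\dots,v_d$ such that, with indices modulo $d$,
$$v_i^kz_iv_{i+1}^k\in\mathcal L(\mathbf G)\qquad\text{for all }i,k.$$
Here $v_1$ labels any closed path at the initial node. Consequently
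$$w_k=v_1^kz_1\,v_2^kz_2\cdots v_d^kz_d$$
is $k$-repeatable. This remains true if the $v_i$ are replaced by powers.

*Step 2: a finite group that detects $y$.* From each node of $\widehat{\mathbf G}$ in turn, read $y$, creating an edge to a new node whenever the required edge is missing. The graph stays reversible, and no edge leads from a new node to an old one. Since $y\notin\mathcal L(\widehat{\mathbf G})$, each reading ends at a new node.

Extend the action of each label to a permutation of all the nodes. Let $Q$ be the finite group generated by these permutations, acting on the right, and let $\varphi(x)\in Q$ be the action of a word $x$. The element $g=\varphi(y)$ sends every old node to a new one. An admissible word sends some old node to an old one. Hence
$$g\ne\varphi(x)\qquad\text{for all }x\in\mathcal L(\mathbf G),\tag{8}$$
and in particular $g\ne1$. Replace each $v_i$ by $v_i^{|Q|}$, so that $\varphi(v_i)=1$.

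*Step 3: the matrices.* On $\mathbb R^Q$, with basis $(e_f)_{f\in Q}$, define
$$P_\sigma e_f=e_{f\varphi(\sigma)},\qquad J=e_1e_g^\top,\qquad A_\sigma=P_\sigma(I+J).$$
These modes are nonnegative. They are invertible because $J^2=0$.

By (8), $JP_xJ=0$ for every admissible $x$. In the expansion of an admissible product $A_x$, only the terms with at most one factor $J$ survive. Hence $1\le\|A_x\|\le1+|x|$, and $\rho=1$.

Now expand $A_{w_k}$. Consider the $k$ terms with a single $J$, placed at the start of one of the $k$ initial copies of $v_1$. In each term, $e_g$ is fixed by the preceding copies of $v_1$ and sent to $e_1$ by $J$. The rest of the word sends $e_1$ to $e_{\varphi(y)}=e_g$.

All other terms are nonnegative, so the $(g,g)$ entry of $A_{w_k}$ is at least $k$. Thus $\Lambda(A_{w_k})\ge k$. Since $|w_k|=O(k)$,
$$\ln\rho_k\ge\frac{\ln k}{|w_k|}=\Omega\Big(\frac{\log k}{k}\Big).$$
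This completes the proof of Theorem 7. ∎

The last construction used only that $\mathcal L(\mathbf G_{2|V|^2})\not\subseteq\mathcal L(\widehat{\mathbf G})$. By Section A.1, this single inclusion between regular languages therefore decides whether $\mathbf G$ has type III.
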